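\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\lcls}{\textsf{LCL}s\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\llle}{\textsf{LLL}\xspace}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\menu}{menu}

\title{\bf Conditional \mpc Lower Bounds for Sinkless Orientation and
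Rooted-Forest \lcls Without Component-Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balliu et al.\ (DISC 2022) showed that every Locally Checkable Labeling (\lcl)
problem on forests can be solved exponentially faster in low-space Massively
Parallel Computation (\mpc) than in the \local model. The evidence that this
speedup is optimal concerns component-stable algorithms. For sinkless
orientation, their deterministic component-unstable algorithm takes
$O(\log\log\log n)$ rounds and already beats the bound for deterministic stable
algorithms. We ask how much further unstable algorithms can go.

Assuming the 1 vs.\ 2 cycles conjecture, we prove two lower bounds for all
randomized low-space algorithms with polynomial global memory. First, sinkless
orientation, $\Delta$-coloring, and $(2\Delta-2)$-edge coloring need
$\Omega(\log^* n)$ rounds on forests of constant maximum degree $\Delta\ge3$.
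The same bound follows for the Lov\'asz Local Lemma under any polynomial
criterion. With one more color, both coloring problems take $O(\log\log^* n)$
rounds. Second, every solvable \lcl on rooted forests that has no
$O(\log^* n)$-round \local algorithm needs $\Omega(\log\log n)$ rounds. This is
tight for every \lcl of \local complexity $\Theta(\log n)$ on rooted forests.
\end{abstract}

\section{Introduction}

Balliu, Brandt, Fischer, Latypov, Maus, Olivetti, and Uitto~\cite{BBF} proved
that an \lcl problem of \local complexity $f(n)$ on trees can be solved on
forests in $O(\log f(n))$ rounds of low-space \mpc, with linear global memory.
Their argument for optimality uses the lifting theorems of~\cite{GKU,CDP}. These
assume the 1 vs.\ 2 cycles conjecture, and they apply only to
\emph{component-stable} algorithms, whose output on a connected component does
not depend on the other components.

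The restriction matters. For sinkless orientation, the lifted bound for
deterministic stable algorithms is $\Omega(\log\log n)$, yet a deterministic
unstable algorithm takes $O(\log\log\log n)$ rounds~\cite{CDP,BBF}. The lifting
theorems do not exclude that an unstable algorithm solves the problem in a
constant number of rounds. We exclude this under the same conjecture.

\begin{framed}
\centering
Under the 1 vs.\ 2 cycles conjecture, every low-space \mpc algorithm, stable or
not, needs $\Omega(\log^* n)$ rounds for sinkless orientation, and
$\Omega(\log\log n)$ rounds for each \lcl of \local complexity $\Theta(\log n)$
on rooted forests.
\end{framed}

\subparagraph{Why sinkless orientation?}
The task is to orient the edges so that every node of degree $\Delta$ has an
outgoing edge. It is a special case of the constructive Lov\'asz Local Lemma
(\llle)~\cite{BFH}, which in turn is complete for the \lcls of sublogarithmic
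randomized \local complexity~\cite{CP}. It is also one of the problems for which
instability is known to help, assuming the conjecture.

\subparagraph{The \mpc Model.}
An $n$-node graph with unique IDs is distributed over machines that have
$O(n^\delta)$ words of \emph{local memory} each, for a constant $\delta<1$. In a
round, every machine computes arbitrarily and then sends and receives
$O(n^\delta)$ words. Our lower bounds allow any fixed $\delta<1$, any polynomial
\emph{global memory}, shared randomness, and error probability $1/3$. As
in~\cite{RVW}, algorithms may be non-uniform. We use the standard fact that
sorting, broadcasting, and aggregation take $O(1)$ rounds~\cite{GSZ}. When we
say that a problem needs $\Omega(f(n))$ rounds, we mean that no algorithm solves
it in $o(f(n))$ rounds.

\begin{conjecture}[1 vs.\ 2 cycles; see \cite{RVW,GKU,NS}]\label{conj}
No algorithm in this model distinguishes a cycle of length $n$ from two cycles
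of length $n/2$ in $o(\log n)$ rounds.
\end{conjecture}

\subsection{The Complexity Landscape}

We use the regimes of~\cite{BBF}. The \emph{tiny} regime consists of the \lcls
solvable in $O(\log^* n)$ \local rounds, and they take $O(\log\log^* n)$ \mpc
rounds. The \emph{mid} regime has deterministic \local complexity
$\Theta(\log n)$ and takes $O(\log\log n)$ \mpc rounds. It contains the
\emph{low} regime, which has randomized \local complexity $\Theta(\log\log n)$
and takes $O(\log\log\log n)$ \mpc rounds. Sinkless orientation and
$\Delta$-coloring lie in the low regime. All remaining solvable \lcls have
polynomial \local complexity and form the \emph{high} regime.

\subsection{Our Contributions}

Our first result applies to every \lcl that fails a finite combinatorial
condition, which we call \emph{uniform playability}
(Definition~\ref{def:play}). It is a symmetric form of the playability condition
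that Brandt et al.~\cite{BCG} extracted from the determinacy method of
Marks~\cite{Marks}.

\begin{theorem}[Low regime]\label{thm:low}
Assume Conjecture~\ref{conj}. Let $\Pi$ be a solvable \lcl without inputs on
forests. If $\Pi$ is not uniformly playable, then it needs $\Omega(\log^* n)$
rounds in low-space \mpc.
\end{theorem}

\begin{corollary}\label{cor:low}
Assume Conjecture~\ref{conj}. For every constant $\Delta\ge3$, sinkless
orientation, $\Delta$-coloring, and $(2\Delta-2)$-edge coloring need
$\Omega(\log^* n)$ rounds on forests of maximum degree $\Delta$. For every
constant $\kappa$, the same holds for the constructive \llle under the criterion
$p(ed)^\kappa<1$, already for a constant dependency degree $d=d(\kappa)$.
\end{corollary}

Both $(\Delta+1)$-coloring and $(2\Delta-1)$-edge coloring lie in the tiny
regime. Under the conjecture, saving one color therefore increases the \mpc
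complexity at least exponentially.

Our second result covers all \lcls on rooted forests outside the tiny regime,
with arbitrary input labels and irregular degrees.

\begin{theorem}[Mid regime]\label{thm:mid}
Assume Conjecture~\ref{conj}. Let $\Pi$ be a solvable \lcl on rooted forests
that has no deterministic $O(\log^* n)$-round \local algorithm. Then $\Pi$ needs
$\Omega(\log\log n)$ rounds in low-space \mpc.
\end{theorem}

\begin{corollary}\label{cor:mid}
Assume Conjecture~\ref{conj}. Every solvable \lcl on rooted forests either takes
$O(\log\log^* n)$ \mpc rounds or needs $\Omega(\log\log n)$ rounds. Those of
deterministic \local complexity $\Theta(\log n)$ have \mpc complexity
$\Theta(\log\log n)$. So does $\Delta$-edge coloring of unrooted forests, for
every constant $\Delta\ge3$.
\end{corollary}

\subparagraph{Additional observations.}
Our reduction increases local and global memory by a factor $n^\xi$, where
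$\xi>0$ is arbitrarily small. For algorithms with linear global memory, such as
those of~\cite{BBF}, it is thus enough to assume the conjecture for global
memory $O(n^{1+\xi})$.

\subparagraph{Open Questions.}
In the low regime, we do not match the upper bound of $O(\log\log\log n)$.
Theorem~\ref{thm:mid} says nothing about unrooted problems that enter the tiny
regime once a rooting is given. We prove no bound in the tiny regime itself.
Those problems have finitely dependent solutions~\cite{HL,ACD} and even
constant-round quantum algorithms~\cite{FLS}, so a different method seems
necessary there.

\subsection{Challenges \& Key Techniques}

\subparagraph{Lifting without stability.}
An unstable algorithm may react to any change in its input, so we never change
the isomorphism type of the input. We always present many copies of one small
forest $H$, with random IDs. Given $T$ permutations, we rewire the $T$ layers
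around selected edges. This preserves the isomorphism type, and it moves the
selected edges to positions determined by the product of the permutations. If
the output has statistics that reveal information from beyond distance $T$, we
can read off this product. Multiplying $T$ permutations in $o(\log T)$ rounds
would refute the conjecture. What remains is combinatorial: we need a small $H$
on which \emph{every} distribution over solutions has such a statistic.

\subparagraph{Low regime.}
If there is no such statistic, then likely output patterns can be combined
whenever they are far apart. We pass to the patterns that can be added to every
likely pattern at half that distance, and show that they have the same closure
properties. After $O(\log T)$ halvings we can combine patterns around a single
node, which makes $\Pi$ uniformly playable. Each halving costs a constant number
of exponentials in size, so we can afford $\log T=\Theta(\log^* n)$.

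\subparagraph{Mid regime.}
Here we need $T=\Theta(\log n)$. With input labels, the number of radius-$T$
neighborhoods is doubly exponential in $T$, and $H$ can contain only a few of
them. We give a certificate of $O(\log^* n)$-solvability that has only
constantly many candidates, and build $H$ from the counterexamples to these
candidates.

\subsection{Further Related Work}

The bound $\Omega(\log\log\log n)$ for the \llle in~\cite{GKU} is for
component-stable algorithms. Conditional bounds without stability are known for
logspace-hard problems~\cite{NS}, for approximate minimum spanning
trees~\cite{ABJ}, and for one \lcl of the high regime~\cite{BLM}. We know of no
published superconstant bound for sinkless orientation or the \llle that covers
unstable algorithms. Laying out the layers of a neighborhood along a
connectivity instance is an idea of~\cite{GKU,CDP}. Products of permutations as
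a hard problem go back to Cook and McKenzie~\cite{CM}.

The closest work to Section~\ref{sec:low} is by Brandt and
G\"ottlicher~\cite{BG}, who proved a $2^{\Omega(\log^* n)}$ bound for sinkless
orientation in the randomized online-\local model. The ideas of gluing and
splitting partially labeled trees, and of gaining a factor two in distance at an
exponential cost in size, are theirs. We give a self-contained version of the
argument that covers every problem that is not uniformly playable.

On rooted trees, randomized online-\local locality $o(\log\log\log n)$ implies
an $O(\log^* n)$-round \local algorithm~\cite{ACD}. For regular rooted trees
without inputs, Dhar et al.~\cite{DKL} extended this to locality $o(\log n)$,
using the certificates of~\cite{BBO}. Section~\ref{sec:mid} borrows from these
works the decomposition into constant-height pieces and the labeling of their
middle levels.

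\subsection{Outline}

Section~\ref{sec:def} contains the definitions and Section~\ref{sec:lift} the
reduction from the cycle problem. Sections~\ref{sec:low} and~\ref{sec:mid} treat
the low and the mid regime, and are independent of each other.

\section{Definitions and Notation}\label{sec:def}

We write $[k]=\{1,\dots,k\}$. All forests have maximum degree at most a constant
$\Delta\ge2$. A \emph{half-edge} is a pair $(v,e)$ of a node and an incident
edge.

\subsection{\lcl Definitions}

We use the node-edge-checkable form of \lcls, which loses no generality on
forests~\cite{BBF}. Every half-edge has an input label from a finite set and
must receive an output label from a finite set $\Sigma$. The problem lists the
allowed multisets of input-output pairs around a node (\emph{node
configurations}) and the allowed unordered pairs of outputs on an edge
(\emph{edge configurations}). In a \emph{rooted} forest, the input also marks
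each half-edge as leading up to the parent or down to a child. A problem is
\emph{solvable} if every instance has a solution. An output can be verified in
$O(1)$ \mpc rounds.

\begin{definition}[Uniform playability]\label{def:play}
Let $\Pi$ have no inputs. A pair $(W,W')$ of subsets of $\Sigma$ is a
\emph{cover} if no edge configuration $\{a,b\}$ has $a\notin W$ and
$b\notin W'$. We call $\Pi$ \emph{uniformly playable} if there is a family $\cW$
of subsets of $\Sigma$ such that
\begin{itemize}
\item[(E)] for every cover $(W,W')$, at least one of $W,W'$ is in $\cW$, and
\item[(N)] for all $W_1,\dots,W_\Delta\in\cW$, there are $a_i\in W_i$ such that
$\{a_1,\dots,a_\Delta\}$ is a node configuration.
\end{itemize}
\end{definition}

Playability in~\cite{BCG} allows a separate family for each of the $\Delta$
positions. Hence Theorem~\ref{thm:low} covers the problems that are not playable
in that sense.

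\begin{observation}\label{obs:examples}
Sinkless orientation, $\Delta$-coloring, and $(2\Delta-2)$-edge coloring are not
uniformly playable.
\end{observation}

\begin{proof}
Let $\cW$ satisfy (E). We show that (N) fails. For sinkless orientation,
$(\{\mathrm{in}\},\{\mathrm{in}\})$ is a cover, and we take every
$W_i=\{\mathrm{in}\}$. For $\Delta$-coloring, a node writes its color on all its
half-edges. Each $W_i=[\Delta]\setminus\{i\}$ forms a cover with itself, and
these sets have no common color. For edge coloring, both halves of an edge carry
its color. A partition of the palette into two sets of size $\Delta-1$ is a
cover. One of the two sets is in $\cW$, and it does not contain $\Delta$
distinct colors.
\end{proof}

\subsection{Tests and Obstructions}

Let $U$ be a set of edges of a forest. The \emph{level} of a node is its
distance to the nearest endpoint of an edge in $U$. The \emph{ball} $B_T(U)$ is
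the input-labeled subgraph induced by the nodes of level at most $T$.

\begin{definition}[Test]
A \emph{test of radius $T$} on an instance $H$ consists of
\begin{enumerate}
\item non-empty edge sets $U_1,\dots,U_m$, the \emph{sites}, whose balls
$B_T(U_i)$ are pairwise node-disjoint,
\item for each $i$, an edge set $U_i'$ of $H$, the \emph{source}, and an
input-preserving isomorphism $\varphi_i\colon B_T(U_i)\to B_T(U_i')$ that maps
$U_i$ onto $U_i'$, and
\item a set of output labelings of the half-edges of $U_1\cup\dots\cup U_m$,
which we call \emph{accepted}.
\end{enumerate}
Sources may overlap. Let $\mu$ be a probability distribution on the solutions of
$H$. Let $\alpha$ be the probability that one sample from $\mu$ gives the sites
an accepted labeling. Let $\beta$ be the probability of an accepted labeling
when we draw $m$ independent samples and give $U_i$, via $\varphi_i$, the labels
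that the $i$-th sample puts on $U_i'$. The \emph{defect} of $\mu$ is
$|\alpha-\beta|$.
\end{definition}

\begin{definition}[Obstruction]
Let $2\le T\le q$ be integers. A \emph{$(T,q)$-obstruction} for $\Pi$ is an
instance $H$ with at most $q$ nodes and a list of at most $q$ tests of radius
$T$, such that every distribution on the solutions of $H$ has defect at least
$1/q$ on some test in the list.
\end{definition}

\section{From Obstructions to \mpc Lower Bounds}\label{sec:lift}

In this section, we prove the following theorem.

\begin{theorem}[Lifting]\label{thm:lift}
For all constants $0<\delta<1$, $c\ge1$, and $\xi>0$, there is an
$\varepsilon>0$ with the following property. Let $\cA$ solve $\Pi$ in $R(n)$
rounds, with $R$ non-decreasing, using local memory $O(n^\delta)$ and global
memory $O(n^c)$. Suppose that for every large $n$, the problem $\Pi$ has a
$(T(n),q(n))$-obstruction with $q(n)\le n^\varepsilon$. Then the 1 vs.\ 2 cycles
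problem can be solved with high probability in
\[
O\!\left(\bigl(R(n^2)+1\bigr)\cdot\frac{\log n}{\log T(n)}\right)
\]
rounds, with local memory $O(n^{\delta+\xi})$ and global memory $O(n^{c+\xi})$.
\end{theorem}

Set $\varepsilon=\min\{\delta/2,\ \xi/(2c+7),\ 1/5\}$. Fix a large $n$, write
$T=T(n)$ and $q=q(n)$, and hard-wire the obstruction into the algorithm.

\begin{lemma}\label{lem:product}
Given permutations $\pi_1,\dots,\pi_T$ of $[2n]$, their product
$\pi=\pi_T\circ\dots\circ\pi_1$ can be computed in $O(R(n^2)+1)$ rounds, with
error probability at most $n^{-2}$ and within the memory bounds of
Theorem~\ref{thm:lift}.
\end{lemma}

\begin{proof}
For a given set $Y\subseteq[2n]$, we show how to decide for all $x\in[2n]$
whether $\pi(x)\in Y$. Doing this in parallel for $O(\log n)$ sets $Y$ reveals
every bit of every $\pi(x)$.

Let $k=2n+3$, and call the three new elements $z_1,z_2,z_3$. Let every $\pi_t$
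fix them, and add $z_1$ to $Y$. Let $G$ be the disjoint union of $K=k(q+1)$
copies of $H$. It has $N=O(nq^2)$ nodes, so $N\le n^2$. One \emph{run} consists
of the following steps.

\begin{enumerate}
\item Choose a uniformly random test from the list. It has $m\le q$ sites. Index
the copies of $H$ by $[k]\times\{0,\dots,q\}$, using a uniformly random
bijection.

\item For $y\in[k]$, $i\in[m]$, and a node $v$ of $B_T(U_i)$, define the node
$(i,y,v)$ of $G$ as follows. If $y\in Y$, it is the node $v$ of copy $(y,0)$. If
$y\notin Y$, it is the node $\varphi_i(v)$ of copy $(y,i)$. All these nodes are
distinct. We refer to those with a given $y$ as \emph{strand} $y$.

\item Obtain $G'$ from $G$ by rewiring. Let $uv$ be an edge of $B_T(U_i)$, with
$u$ at level $t-1$ and $v$ at level $t$. For every $y$, replace
\[
\{(i,y,u),\,(i,y,v)\}\qquad\text{by}\qquad\{(i,y,u),\,(i,\pi_t(y),v)\},
\]
keeping the two input labels of $uv$. Leave all other edges unchanged.

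\item Give the nodes of $G'$ the IDs $1,\dots,N$ in uniformly random order.
Distribute $G'$ over the machines, sorted by ID, and execute $\cA$. The
algorithm sees only IDs, edges, and input labels.

\item For $x\in[k]$, let $I_x\in\{0,1\}$ indicate whether the output on the
edges $\{(i,x,u),(i,x,v)\}$, for $i\in[m]$ and $uv\in U_i$, is an accepted
labeling. For $x\in[2n]$, set
\[
Z_x=(I_x-I_{z_3})(I_{z_1}-I_{z_2})
\]
if the output of $\cA$ is correct, and $Z_x=0$ otherwise.
\end{enumerate}

\emph{The rewired forest is isomorphic to $G$.} For $v$ at level $t$, define
\[
\psi(i,y,v)=\bigl(i,\ \pi_T\circ\dots\circ\pi_{t+1}(y),\ v\bigr),
\]
and let $\psi$ fix all other nodes. This is a bijection. It sends both endpoints
of a rewired edge to the same strand, and likewise both endpoints of an edge
within one level of a ball. It fixes the nodes at level $T$, which are the only
nodes of a ball that can have neighbors outside it. Hence $\psi$ is an
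input-preserving isomorphism from $G'$ to $G$. In particular, $G'$ is a legal
instance.

Let $\sigma$ be the output of $\cA$, transported to $G$ by $\psi$. For each
fixed outcome of Step~1, the input of $\cA$ is $G$ with uniformly random IDs. So
$\sigma$ is independent of Step~1. At level $0$, the map $\psi$ sends strand $x$
to strand $\pi(x)$. Thus $I_x$ indicates whether $\sigma$ is accepted on strand
$\pi(x)$.

\emph{The expectation of $Z_x$.} Condition on the test and on a correct
$\sigma$. Let $\mu$ be the distribution of the restriction of $\sigma$ to a
uniformly random copy of $H$, and let $\alpha,\beta$ be its two acceptance
probabilities. The strands $\pi(x),z_1,z_2,z_3$ are distinct, and they are
determined by $4(q+1)$ copies drawn without replacement.

If these copies were drawn with replacement, the four indicators would be
independent, with mean $\alpha$ for a strand in $Y$ and mean $\beta$ for any
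other strand. The expectation of $Z_x$ would then be $(\alpha-\beta)^2$ if
$\pi(x)\in Y$, and $0$ otherwise. The two ways of drawing have total variation
distance at most $(4(q+1))^2/(2K)\le16q/k$. As $|Z_x|\le1$, the true expectation
differs by at most $32q/k=o(q^{-3})$.

The output is correct with probability at least $2/3$. Given a correct $\sigma$,
the chosen test has defect at least $1/q$ with probability at least $1/q$.
Therefore
\[
\mathbb E[Z_x]\ge\frac{2}{3q^3}-o(q^{-3})\ \text{ if }\pi(x)\in Y,
\qquad
\mathbb E[Z_x]\le o(q^{-3})\ \text{ if }\pi(x)\notin Y.
\]
We perform $O(q^6\log n)$ independent runs in parallel and compare the average
of $Z_x$ with $1/(3q^3)$. By Hoeffding's inequality, each decision is wrong with
probability at most $n^{-5}$. There are $O(n\log n)$ decisions.

\emph{Resources.} We generate the random bijections by sorting random
$O(\log n)$-bit keys, and ties add at most $n^{-3}$ to the error probability.
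Each rewired edge needs one lookup of a value $\pi_t(y)$, and each $I_x$ is
computed from $O(q)$ labels on one machine. The map $\psi$ is never computed.
Apart from $\cA$, a run thus takes $O(1)$ rounds. The local memory is
$O(N^\delta)=O(n^{\delta+\xi})$, and the global memory is
$O(N^cq^6\log^2n)=O(n^{c+\xi})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Replace each edge of the cycle instance by two opposite arcs, and number the
$2n$ arcs by sorting. Let $\theta$ map the arc $(u,v)$ to the arc $(v,w)$ with
$w\ne u$. All orbits of $\theta$ have length $n$ if there is one cycle, and
length $n/2$ if there are two. So $\theta^{n/2}$ is the identity exactly when
there are two cycles.

Write $n/2=\sum_jd_jT^j$ with $0\le d_j<T$. We compute the powers
$\theta^{T^j}$ one after another, then their $d_j$-th powers, and then the
product of the latter. Padding with identities, this takes $O(\log n/\log T)$
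applications of Lemma~\ref{lem:product}.
\end{proof}

We always apply the theorem with $\xi<1-\delta$. We may assume that $R$ is
non-decreasing, since the running maximum of $R$ is $o(\log^* n)$ or
$o(\log\log n)$ whenever $R$ is.

\section{The Low Regime}\label{sec:low}

In this section, we prove Theorem~\ref{thm:low}. Fix a solvable \lcl $\Pi$
without inputs. The main step is the following lemma.

\begin{lemma}\label{lem:lowobs}
If $\Pi$ is not uniformly playable, then for every $j\ge3$ it has a
$(2^{j-1}-1,\,q)$-obstruction with $\log^* q=O(j)$.
\end{lemma}

\subsection{Fences}

Let $\TT$ be the infinite $\Delta$-regular tree. The distance $d(e,f)$ between
two edges is the distance between their midpoints, so adjacent edges are at
distance $1$. The \emph{side} of a half-edge $(v,e)$ is the component of
$\TT-e$ that contains $v$.

\begin{definition}[Fence]
A \emph{fence} is a finite set of pairs $(h,W)$, where $W\subseteq\Sigma$ and
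the $h$ are half-edges of distinct edges of $\TT$. We require that for any two
of these half-edges, the edge of each lies in the side of the other. A labeling
\emph{matches} the fence if every $h$ has a label in its set $W$.
\end{definition}

Every subset of a fence is a fence. The \emph{diameter} of a fence is the
largest distance between two of its edges, or $0$ if it has fewer than two. The
\emph{distance} between two fences is the smallest distance between an edge of
one and an edge of the other, or $\infty$ if one is empty. Two fences are
\emph{congruent} if an automorphism of $\TT$ maps one to the other. We write
$P+(h,W)$ for $P\cup\{(h,W)\}$ when $P$ does not use the edge of $h$.

\begin{observation}\label{obs:glue}
Let $h,h'$ be the two halves of an edge $e$, and let $P+(h,W)$ and $P'+(h',W')$
be fences. Then $P\cup P'$ is a fence, and $d(f,f')=d(f,e)+d(e,f')$ for all
edges $f$ of $P$ and $f'$ of $P'$.
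\end{observation}

\begin{proof}
The edges $f$ and $f'$ lie on opposite sides of $e$, so the path between them
passes through $e$. Hence $f'$ lies in the same component of $\TT-f$ as $e$, and
this component is the side of the half-edge of $f$ used by $P$. The same holds
with $f$ and $f'$ exchanged.
\end{proof}

\begin{definition}[System]
Let $g,\rho\ge1$ be integers. A \emph{$(g,\rho)$-system} is a set $\cP$ of
fences of diameter at most $\rho$ that contains the empty fence, is closed under
congruence, and has the following properties.
\begin{description}
\item[Join.] If $P,Q\in\cP$ are at distance at least $g$, and $P\cup Q$ is a
fence of diameter at most $\rho$, then $P\cup Q\in\cP$.
\item[Split.] Let $h,h'$ be the two halves of an edge, let $(W,W')$ be a cover,
and let $P+(h,W)$ and $P'+(h',W')$ be fences of diameter at most $\rho$. If
$P\cup P'\in\cP$, then at least one of these two fences is in $\cP$.
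\item[Soundness.] If $h_1,\dots,h_\Delta$ are the half-edges at one node and
$\{(h_i,W_i):i\in[\Delta]\}\in\cP$, then there are $a_i\in W_i$ that form a node
configuration.
\end{description}
\end{definition}

\begin{lemma}\label{lem:base}
If a $(1,1)$-system exists, then $\Pi$ is uniformly playable.
\end{lemma}

\begin{proof}
Let $\cW$ consist of the sets $W$ with $\{(h,W)\}\in\cP$. By congruence, this
does not depend on $h$. Split with $P=P'=\emptyset$ gives (E). For (N), place
$W_1,\dots,W_\Delta\in\cW$ on the half-edges at one node. Repeated use of Join
puts the resulting fence in $\cP$, and Soundness applies.
\end{proof}

Fix a node $o$ of $\TT$. A fence is \emph{$\rho$-central} if all endpoints of
its edges are within distance $\rho+1$ of $o$. Any edge set of diameter at most
$\rho$ can be moved into this ball by an automorphism. Let $M(\rho)$ be the
number of $\rho$-central fences. Then $M(\rho)\le 2^{2^{O(\rho)}}$, and there
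are at most $M(\rho)$ congruence classes of fences of diameter at most $\rho$.

\subsection{Halving the Distance}

\begin{lemma}\label{lem:halve}
Let $\rho'=2^{M(\rho)+1}\rho$. If a $(2g,\rho')$-system exists, then a
$(g,\rho)$-system exists.
\end{lemma}

\begin{proof}
Let $\cP$ be a $(2g,\rho')$-system, and let $Y$ be a fence of diameter at most
$\rho$. A \emph{witness against $Y$} is a fence $X\in\cP$ at distance at least
$g$ from $Y$, such that $X\cup Y$ is a fence that is not in $\cP$. Let $r(Y)$ be
the smallest diameter of $X\cup Y$ over all witnesses, or $\infty$ if there is
none.

The function $r$ is invariant under congruence, so it takes at most $M(\rho)$
values. It therefore misses one of the intervals $(2^i\rho,2^{i+1}\rho]$ with
$0\le i\le M(\rho)$. Call this interval $(t,2t]$. Then $\rho\le t$ and
$2t\le\rho'$. Among the fences of diameter at most $\rho$, define
\[
\cQ=\{Y: r(Y)>t\}=\{Y:r(Y)>2t\}.
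\]
We show that $\cQ$ is a $(g,\rho)$-system. It is closed under congruence, and it
contains the empty fence, against which there is no witness. If $Y\notin\cP$,
then the empty fence is a witness and $r(Y)\le\rho\le t$. Hence
$\cQ\subseteq\cP$, which gives Soundness.

\emph{Join.} Let $Y_1,Y_2\in\cQ$ be at distance at least $g$, with $Y_1\cup Y_2$
a fence of diameter at most $\rho$. Consider any $X\in\cP$ at distance at least
$g$ from $Y_1\cup Y_2$, such that $X\cup Y_1\cup Y_2$ is a fence of diameter at
most $t$. Since $r(Y_1)>t$, we have $X\cup Y_1\in\cP$. This fence is at distance
at least $g$ from $Y_2$, so $r(Y_2)>t$ gives $X\cup Y_1\cup Y_2\in\cP$. Thus
$r(Y_1\cup Y_2)>t$.

\emph{Split.} Let $h,h'$ be the halves of an edge $e$, and let $Z=Y+(h,W)$ and
$Z'=Y'+(h',W')$ be as in the Split property, with $Y\cup Y'\in\cQ$. Suppose that
neither $Z$ nor $Z'$ is in $\cQ$. Take witnesses $X$ and $X'$ against them, such
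that $X\cup Z$ and $X'\cup Z'$ have diameter at most $t$. By
Observation~\ref{obs:glue},
\[
F=(X\cup Y)\cup(X'\cup Y')
\]
is a fence of diameter at most $2t\le\rho'$. Both $X$ and $X'$ are at distance
at least $g$ from $e$, so they are at distance at least $2g$ from each other.
Join in $\cP$ gives $X\cup X'\in\cP$.

The fence $X$ is at distance at least $g$ from $Y$, and also from $Y'$, which
lies beyond $e$. The same holds for $X'$. Since $r(Y\cup Y')>2t$, we obtain
$F\in\cP$. Now Split in $\cP$ shows that $X\cup Z$ or $X'\cup Z'$ is in $\cP$.
This contradicts the choice of the witnesses.
\end{proof}

\subsection{Constructing the Obstruction}

\begin{lemma}\label{lem:start}
Let $2\le T\le\rho$. If no $(2T+2,\rho)$-system exists, then $\Pi$ has a
$(T,q)$-obstruction with $\log^* q\le\log^*\rho+O(1)$.
\end{lemma}

\begin{proof}
Let $H$ be the ball of radius $\rho+T+1$ around $o$. Write $M=M(\rho)$, and say
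\emph{central} for $\rho$-central. The edges of a central fence have the same
radius-$T$ ball in $H$ as in $\TT$. For a distribution $\mu$ on the solutions of
$H$, let $\mu(P)$ be the probability that a sample matches $P$.

Consider central fences $P,Q$ at distance at least $2T+2$ whose union is a
fence, and central fences $P',Q'$ congruent to $P,Q$, respectively. The balls
around $P$ and $Q$ are disjoint. We form a test whose sites are the edge sets of
$P$ and $Q$, omitting empty ones, and whose sources are the edge sets of $P'$
and $Q'$. The isomorphisms are given by the congruences, and a labeling is
accepted if it matches $P\cup Q$. The defect of this test is
\[
\bigl|\mu(P\cup Q)-\mu(P')\,\mu(Q')\bigr|.
\]
There are at most $M^4$ such tests. Let $\eta_i=2^{-4^i}$ and
$q=\max\{|V(H)|,\ M^4,\ 1/\eta_{M+1}\}$. Then $q\ge T$ and
$\log^* q\le\log^*\rho+O(1)$.

Suppose that some $\mu$ has defect less than $1/q$ on every test. We construct a
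$(2T+2,\rho)$-system, contrary to the assumption. One of the $M+1$ intervals
$[\eta_{i+1},\eta_i)$ with $0\le i\le M$ contains no value $\mu(P)$ of a central
fence. Write this interval as $[\eta^4,\eta)$, so that $\eta\le1/2$ and
$1/q\le\eta^4$. Call a central fence \emph{likely} if $\mu(P)\ge\eta$, or
equivalently if $\mu(P)\ge\eta^4$.

If $P'$ is likely and $P$ is a congruent central fence, then the test with
$Q=\emptyset$ gives $\mu(P)\ge\eta-\eta^4\ge\eta^4$. So $P$ is likely too. Let
$\cP$ consist of the fences of diameter at most $\rho$ whose central copies are
likely. It contains the empty fence and is closed under congruence. In each of
the three remaining properties, the edges involved form a set of diameter at
most $\rho$, so we may assume that all fences involved are central.

For Join, we have $\mu(P\cup Q)\ge\eta^2-\eta^4\ge\eta^4$. For Split, every
solution that matches $P\cup P'$ matches $P+(h,W)$ or $P'+(h',W')$, because
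$(W,W')$ is a cover. One of these two fences thus has probability at least
$\eta/2\ge\eta^4$. Soundness holds because a likely fence is matched by some
solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lowobs}]
Let $\rho_0=1$ and $\rho_{i+1}=2^{M(\rho_i)+1}\rho_i$. Then $\rho_j\ge2^j$, and
$\log^*\rho_{i+1}\le\log^*\rho_i+O(1)$ gives $\log^*\rho_j=O(j)$. By
Lemma~\ref{lem:base}, there is no $(1,1)$-system. By Lemma~\ref{lem:halve} and
induction, there is no $(2^j,\rho_j)$-system. Apply Lemma~\ref{lem:start} with
$T=2^{j-1}-1$ and $\rho=\rho_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:low}]
Apply Lemma~\ref{lem:lowobs} with $j=\lfloor\gamma\log^* n\rfloor$, for a small
enough constant $\gamma>0$. For large $n$, this gives a $(T,q)$-obstruction with
$q\le\log n$ and $\log T=\Omega(\log^* n)$. By Theorem~\ref{thm:lift}, an
$o(\log^* n)$-round algorithm for $\Pi$ would solve the 1 vs.\ 2 cycles problem
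in $o(\log n)$ rounds. This proves the theorem.

Observation~\ref{obs:examples} gives the first part of the corollary. For the
second part, view sinkless orientation as an \llle instance, as in~\cite{BFH}.
Each edge is oriented by a fair coin, and each node of degree $\Delta$ has the
bad event of being a sink. Then $p=2^{-\Delta}$ and $d\le\Delta$, so
$p(ed)^\kappa<1$ for a large enough constant $\Delta$.
\end{proof}

\section{The Mid Regime}\label{sec:mid}

In this section, we prove Theorem~\ref{thm:mid}. Fix a solvable \lcl $\Pi$ on
rooted forests. The main step is the following lemma.

\begin{lemma}\label{lem:midobs}
If $\Pi$ has no deterministic $O(\log^* n)$-round \local algorithm, then for
every $T\ge2$ it has a $(T,2^{O(T)})$-obstruction.
\end{lemma}

\subsection{Blocks and Menus}

Fix $T\ge2$ and let $L=2T+2$. A \emph{block} is an input-labeled rooted tree of
height at most $2L$ in which some nodes have additional downward half-edges,
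called \emph{exits}. An \emph{inner block} also has an upward half-edge at its
top node, called its \emph{entry}, and has exits only at nodes of depth at least
$L-1$. A \emph{root block} has no entry. Degrees, including entries and exits,
are at most $\Delta$. A block has $2^{O(T)}$ nodes and exits.

In an inner block, the nodes of depth at most $T$ are \emph{upper}, and the
others are \emph{lower}. All exits are at lower nodes. The \emph{belt} is the
set of edges between upper and lower nodes, and it may be empty. Let $\lambda$
be an output labeling of the half-edges of the belt, and let $A=(A_w)$ assign a
subset of $\Sigma$ to each exit $w$.

\begin{itemize}
\item The \emph{offer} of $\lambda$ is the set of labels $a$ with the following
property. If $a$ is placed on the half-edge opposite the entry, then $\lambda$
extends to the upper nodes so that all upper nodes and all their incident edges
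are correct.
\item The labeling $\lambda$ \emph{fits} $A$ if it extends to the lower nodes so
that all lower nodes and all edges between them are correct, and each exit $w$
has a label in $A_w$.
\item A root block \emph{fits} $A$ if it has a correct labeling in which each
exit $w$ has a label in $A_w$.
\end{itemize}

\begin{definition}[Menus]
A \emph{menu} is a non-empty set of subsets of $\Sigma$. Suppose that a tuple
$(M_w)$ assigns a menu to each exit of a block. Under this tuple,
\begin{itemize}
\item an inner block \emph{can promise} a menu $M$ if there is an
$A\in\prod_wM_w$ such that every member of $M$ is the offer of some $\lambda$
that fits $A$, and
\item a root block is \emph{feasible} if it fits some $A\in\prod_wM_w$.
\end{itemize}
A non-empty set $\cM$ of menus is \emph{good} if every inner block has a menu in
$\cM$ that it can promise under all tuples of menus from $\cM$, and every root
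block is feasible under all such tuples.
\end{definition}

The number of possible sets $\cM$ depends only on $|\Sigma|$, and not on $T$.

\begin{lemma}\label{lem:good}
If a good set $\cM$ exists for some $T$, then $\Pi$ has a deterministic
$O(\log^* n)$-round \local algorithm.
\end{lemma}

\begin{proof}
We first cut the forest into blocks. On a directed path, a maximal independent
set of the $(L-1)$-th power can be found in $r=O(\log^* n)$
rounds~\cite{Linial}. Let each root simulate $2r+2$ further ancestors with fresh
IDs. We select a node $v$ if this algorithm, run on the upward path from $v$,
chooses the $(r+1)$-th ancestor of $v$. The decision depends only on the nearest
$2r+2$ ancestors of $v$. Along each leaf-to-root path, the selected nodes are
therefore a shifted copy of a correct output. Any two of them are at distance at
least $L$, and any $2L-1$ consecutive nodes contain one. Cutting the edge above
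every selected non-root node yields blocks.

All blocks now perform four steps, each in $O(L)$ rounds.
\begin{enumerate}
\item Each inner block picks a menu in $\cM$ that it can promise under all
tuples, and sends it to its parent block.
\item Each block now knows the menus at its exits. It picks $A$ as in the
definition, and sends $A_w$ to the block below exit $w$.
\item Each root block labels itself so that every exit $w$ has a label in $A_w$.
Each inner block has received a member of its own menu. It picks a $\lambda$
that has this offer and fits its tuple $A$, and labels its belt and its lower
nodes accordingly.
\item The label opposite the entry of each inner block now lies in the offer of
its $\lambda$. The block uses this to label its upper nodes.
\end{enumerate}
All node and edge constraints hold by the definitions of offer and fit.
\end{proof}

\subsection{Constructing the Obstruction}

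\begin{proof}[Proof of Lemma~\ref{lem:midobs}]
By Lemma~\ref{lem:good}, no set of menus is good. For each non-empty set $\cM$,
fix a block $B_\cM$ that violates the definition, and \emph{bad tuples} of menus
from $\cM$ as follows. If $B_\cM$ is inner, fix for each $M\in\cM$ one tuple
under which it cannot promise $M$. If it is a root block, fix one tuple under
which it is not feasible. Let $\cB$ consist of the inner blocks among the
$B_\cM$ and one arbitrary inner block.

\emph{The instance.} The forest $H$ contains one stand-alone copy of each
$B\in\cB$. It also contains one tree for each set $\cM$, each of its bad tuples
$(M_w)$, and each map $f\colon\cM\to\cB$. This tree is a copy of $B_\cM$ with a
copy of $f(M_w)$ attached at every exit $w$. We close all remaining entries and
exits with new nodes of degree one. The number of trees is bounded in terms of
$|\Sigma|$, so $H$ has $s=2^{O(T)}$ nodes.

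\emph{The test.} We use a single test. Its sites are the non-empty belts of all
copies of inner blocks in $H$. The source of a site is the belt of the
stand-alone copy of the same block. A labeling is accepted if it extends to a
solution of $H$. The endpoints of belt edges have depth $T$ or $T+1$, and a node
beyond an exit has depth at least $2T+2$. Hence the radius-$T$ ball of a belt
lies inside its block. The balls are therefore disjoint, and each is isomorphic
to the ball of its source.

\emph{The defect.} Let $\mu$ be any distribution on the solutions of $H$.
Clearly $\alpha=1$. In the experiment defining $\beta$, all belts are labeled
independently, each from a distribution that depends only on its block. Let
$\eta=1/(2s\cdot2^{|\Sigma|})$. For $B\in\cB$, let $\menu(B)$ consist of the
sets that occur as the offer of $B$ with probability at least $\eta$. The offer
falls outside $\menu(B)$ with probability at most $1/(2s)$. In particular,
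$\menu(B)$ is non-empty.

Let $\cM=\{\menu(B):B\in\cB\}$, and choose $f$ with $\menu(f(M))=M$ for all
$M\in\cM$. Let $B=B_\cM$. If $B$ is inner, then $\menu(B)\in\cM$, and we let
$(M_w)$ be the bad tuple for this menu. If $B$ is a root block, we let $(M_w)$
be its only bad tuple. Consider the tree of $H$ given by $\cM$, $(M_w)$, and
$f$.

Let $A_w$ be the offer of the block attached at exit $w$. There are at most $s$
exits, so with probability at least $1/2$ we have $A_w\in M_w$ for all $w$.
Condition on belt labelings of the attached blocks for which this holds. Every
solution that extends them puts a label from $A_w$ on each exit $w$.

If $B$ is a root block, then it does not fit $A=(A_w)$, and there is no such
solution. If $B$ is inner, then some member of $\menu(B)$ is not the offer of
any $\lambda$ that fits $A$. The belt of $B$ is labeled independently and has
this offer with probability at least $\eta$. In that case there is again no
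solution. Thus $\beta\le1-\eta/2$, and the defect is at least
$\eta/2=2^{-O(T)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Suppose that $\Pi$ has an $o(\log\log n)$-round algorithm, and let $\varepsilon$
be given by Theorem~\ref{thm:lift}. Take $T=\lfloor\gamma\log n\rfloor$, where
the constant $\gamma>0$ is so small that Lemma~\ref{lem:midobs} gives a
$(T,q)$-obstruction with $q\le n^\varepsilon$. Since
$\log T=\Theta(\log\log n)$, Theorem~\ref{thm:lift} solves the 1 vs.\ 2 cycles
problem in $o(\log n)$ rounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mid}]
The lower bounds for rooted forests are Theorem~\ref{thm:mid}. For the upper
bounds we use \cite[Theorem~1.1]{BBF}: an \lcl of deterministic \local
complexity $f(n)$ on trees has deterministic \mpc complexity $O(\log f(n))$ on
forests, with linear global memory. To apply it to a rooted problem, treat the
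directions as arbitrary inputs. Discard every edge that does not have one upward
and one downward half, and every edge that leads upward from a node with several
upward half-edges. What remains is a rooted forest, and a rooted input is left
unchanged. Solving $\Pi$ on the remaining forest is an \lcl on trees, whose
\local complexity is larger by only $O(1)$ rounds.

Finally, for constant $\Delta\ge3$, the $\Delta$-edge coloring problem takes
$O(\log n)$ deterministic \local rounds on trees, and needs $\Omega(\log n)$
rounds even on rooted trees~\cite[Section~7]{CHL}. An \mpc algorithm for
unrooted forests also colors rooted ones, so both bounds apply.
\end{proof}

\end{document}
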